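# Minimax Optimal Online Tracking of Muscle Contraction Levels with EMG Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Objective:** We study the online estimation of the power of an EMG signal under log-loss, with $T$ samples, $S$ segments of constant power and dynamic range $M$. Gokcesu et al. proved the regret bound $7M^2S\log^2(2T)$. We determine the best possible bound jointly in all three parameters. **Methods:** We mix experts whose learning rates depend on their power levels, and we prove matching lower bounds. **Results:** Let $n=T/(SM)$. The minimax regret is $\Theta(\min(T,SM)(1+|\log n|))$. For $n\ge e$ it equals $\frac14(M-1)(3S-2)(\log n-2\log\log n)+O(SM)$, uniformly in $T$, $S$ and $M$. One algorithm attains these bounds for all $S$ in polylogarithmic time per sample. If the peak power of each segment is at most $\kappa$ times its power level, the minimax regret over long recordings is $\Theta(S(M+\kappa\log(eM/\kappa)\log T))$. **Conclusion:** A factor of at least $M\log T$ can be removed from the earlier bound, and the new bounds are tight. **Significance:** For signals with moderate peaks, including Gaussian ones, the term linear in $M$ does not grow with the recording length.

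## I. INTRODUCTION

The power of an electromyography (EMG) signal indicates how strongly a muscle is contracted. Prosthesis control and rehabilitation need this quantity in real time, without knowing when the contractions occur.

In [1], Gokcesu, Gokcesu, Ertan and Ergeneci treat the task as the sequential estimation of a Gaussian variance in $[1/M,1]$. For $C$ contractions, hence $S=2C+1$ segments, their main theorem bounds the regret by $7M^2S\log^2(2T)$. Since $M$ is the ratio of the full-scale power to the noise floor, it is large in practice. The dependence on $M$ therefore matters as much as the dependence on $T$.

One line of related work treats general curved losses. There, regret $O(S\log T)$ is attainable, and trade-offs with the running time are known [2]–[4]. Recent developments include [5], [6]. These bounds hold up to constant or logarithmic factors and depend on a global curvature parameter.

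A second line is universal coding. There, each unknown level costs $\frac12\log T$ and each unknown change time costs $\log T$ [7], [8]. Such codes may predict with mixtures, whereas we must output a single variance. In [9], the authors show that this restriction multiplies the cost of a fixed parameter by a ratio of variances. For $S=1$ and fixed $M$, their argument gives the leading term of our lower bound.

The best upper bound that we can assemble from published tools uses the mixability constant [10], [11], which is $2/(M-1)$ for this loss. Let $n=T/(SM)\ge e$. Fixed Share [12] on a geometric grid of about $\sqrt n\log M$ levels then has regret at most

$$\frac{M-1}{2}\Big[(S-1)\log\frac TS+S\log(\sqrt n\log M)\Big]+O(SM).$$

As we show, this exceeds the optimum by order $SM(\log M+\log\log n)$ when $S\ge2$. It also needs polynomial time per sample.

We determine the minimax regret $V$ for all $M\ge2$ and $1\le S\le T$:

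$$V=\Theta\big(\min(T,SM)(1+|\log n|)\big),\tag{1}$$

$$V=\tfrac14(M-1)(3S-2)(\log n-2\log\log n)+O(SM)\quad\text{if } n\ge e,\tag{2}$$

$$V=\tfrac T2\log\tfrac1n+O\big(T\log(2+|\log n|)\big)\quad\text{if } n<e.\tag{3}$$

All hidden constants are absolute, so $S$ and $M$ may grow with $T$ in any way. A single algorithm attains (1)–(3) without knowing $S$. Unlike the algorithm of [1], it is given $T$, and it uses $O(\log^{4.5}T)$ operations per sample instead of $O(\log T)$.

The signals that force (2) have rare, very large spikes. When the ratio of peak power to power level is at most $\kappa$, we show that the minimax regret is

$$\Theta\big(S(M+\kappa\log(eM/\kappa)\log T)\big)\tag{4}$$

for $S\ge3$, $2\le\kappa\le M$ and $SM\le\sqrt T$.

Section II defines the problem, and Section III treats a single level. Section IV gives the main algorithm. Section V treats signals with bounded peaks. Section VI proves the lower bounds and compares with two oracles.

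## II. PRELIMINARIES

### A. Signal Model and Log-loss

We use the model of [1] with $M\ge2$. At time $t$, the algorithm outputs an inverse variance $\theta_t\in[1,M]$ and then observes an arbitrary sample $x_t\in[-1,1]$. With $y_t=x_t^2$, its Gaussian log-loss is $\frac12f_t(\theta_t)+\frac12\log2\pi$, where

$$f_t(\theta)=y_t\theta-\log\theta.$$

We refer to inverse variances as *levels*.

### B. Regret and Minimax Regret

A comparator is a sequence $u_1,\dots,u_T\in[1,M]$ with at most $S$ constant segments. The regret against it is

$$R_T=\frac12\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u_t)\big).$$

The minimax regret $V=V(T,S,M)$ is the infimum, over deterministic algorithms, of the supremum of $R_T$ over signals and comparators. Randomization does not help, because $f_t$ is convex.

### C. Notation

Logarithms are natural, and $(x)_+=\max(x,0)$. We set

$$n=\frac T{SM},\qquad\eta_0=\frac1{M-1}\le\frac2M,\qquad\phi(u)=1-\frac uM.$$

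Running times count real arithmetic operations, exponentials and logarithms. Numerical constants are not optimized.

## III. ESTIMATING A SINGLE CONTRACTION LEVEL

Our building block is online gradient descent [15] in the variable $w=\sqrt\theta$. Let $1\le a\le b$ and $0<\mu\le1$. The *tracker* on $[a,b]$ with step $\mu$ starts at $w_1=\sqrt a$ and outputs $w_t^2$. It takes $w_{t+1}$ to be the projection of $w_t-\mu g_t$ onto $[\sqrt a,\sqrt b]$, where $g_t=y_tw_t-1/w_t$.

**Lemma 1.** *For every time interval $I$ and every $u\in[a,b]$,*

$$\sum_{t\in I}\big(f_t(w_t^2)-f_t(u)\big)\le\frac{(b-a)^2}{b\mu}+2(b-a)+8\mu|I|.$$

*Proof.* The function $w\mapsto f_t(w^2)$ is convex, with derivative $2g_t$ at $w_t$. So the term at time $t$ is at most

$$2g_t(w_{t+1}-\sqrt u)+2g_t(w_t-w_{t+1}).$$

The projection gives $2\mu g_t(w_{t+1}-\sqrt u)\le(w_t-\sqrt u)^2-(w_{t+1}-\sqrt u)^2$. Hence the first parts sum to at most $(\sqrt b-\sqrt a)^2/\mu\le(b-a)^2/(b\mu)$.

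If $g_t<0$, then $0\le w_{t+1}-w_t\le\mu/w_t$. So $g_t(w_t-w_{t+1})\le\mu$, and $w^2$ increases by at most $3\mu$. If $g_t\ge0$, then $g_t\le w_t$, so $g_t(w_t-w_{t+1})\le w_t^2-w_{t+1}^2$. The total decrease of $w^2$ is at most $b-a$ plus its total increase. Thus $\sum_{t\in I}g_t(w_t-w_{t+1})\le b-a+4\mu|I|$. ∎

## IV. ESTIMATING MULTIPLE CONTRACTION LEVELS

### A. Level-Dependent Learning Rates

We combine experts by defensive forecasting, which allows each expert its own learning rate [13]. In [13], each rate is limited by the mixability constant of the expert's loss. We show that an expert at level $u$ may exceed this limit by the factor

$$k(u)=1+\tfrac1{12}\log\big(1+\log(M/u)\big).$$

**Lemma 2.** *If $\theta,u\in[1,M]$ and $0<\eta\le\eta_0k(u)$, then*

$$\Big(\frac u\theta\Big)^\eta\Big(1-\frac1\theta+\frac1\theta e^{\eta(\theta-u)}\Big)\le1.$$

*Proof.* After taking logarithms and dividing by $\eta$, the claim reads

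$$\int_0^{\theta-u}\frac{ds}{1+(\theta-1)e^{-\eta s}}\le\log\frac\theta u.\tag{5}$$

Suppose $\theta<u$. Since $k(u)\le M/u\le(M-1)/(u-1)$, we have $\eta\le1/(u-1)$. For $0<s\le u-\theta$, this gives $e^{-\eta s}\ge1-\eta s\ge(\theta-1)/(\theta-1+s)$. So $1+(\theta-1)e^{\eta s}\le\theta+s$. The left side of (5) is therefore at most $-\int_0^{u-\theta}ds/(\theta+s)=\log(\theta/u)$.

Suppose $\theta>u$. Put $z=\log(\theta/u)$, $W=1-e^{-z}$ and $\varepsilon=\frac1{12}\log(1+z)$. Then

$$k(u)\le1+\varepsilon+\log\frac M\theta\le(1+\varepsilon)\frac{M-1}{\theta-1},$$

so $\eta(\theta-1)\le1+\varepsilon$. Substitute $s=\theta w$ and apply Jensen's inequality to the denominator. The left side of (5) becomes

$$\int_0^W\frac{dw}{\frac1\theta+(1-\frac1\theta)e^{-\eta\theta w}}\le\int_0^We^{(1+\varepsilon)w}dw\le(1+z)^{W/12}(e^W-1)\le\Big(1+\frac{zW}{12}\Big)(e^W-1).$$

It remains to show that $1/z+W/12\le1/(e^W-1)$.

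Since $z=\sum_{j\ge1}W^j/j$, the series of $z(1-W/2-W^2/12)$ begins with $W$ and has no quadratic term. For $j\ge3$, its coefficients are $\frac1j-\frac1{2(j-1)}-\frac1{12(j-2)}\ge0$. Hence $1/z+W/12\le1/W-1/2$. Finally, $1/W-1/2\le1/(e^W-1)$ because $\coth x\ge1/x$ for $x>0$. ∎

**Lemma 3.** *Let finitely many experts have weights $p_e>0$, levels $u_e\in[1,M]$ and rates $0<\eta_e\le\eta_0k(u_e)$. The equation $\sum_ep_e(u_e/\theta)^{\eta_e}=\sum_ep_e$ has a unique root $\theta^\circ\in[1,M]$. For every $y_t\in[0,1]$,*

$$\sum_ep_e\exp\big(\eta_e(f_t(\theta^\circ)-f_t(u_e))\big)\le\sum_ep_e.$$

*Proof.* The root exists by continuity and is unique by monotonicity. Let $F(y_t)$ be the left side of the inequality, and let $P=\sum_ep_e$. Then $F(0)=P$. Lemma 2 gives $(1-1/\theta^\circ)F(0)+F(1)/\theta^\circ\le P$, so $F(1)\le P$. The claim follows because $F$ is convex. ∎

In particular, we can mix several algorithms at the common rate $\eta_0$, starting from weights $p_e$ with sum at most one. The root then has a closed form. The mixture's total $\sum_tf_t$ exceeds that of algorithm $e$ by at most

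$$(M-1)\log(1/p_e).\tag{6}$$

This is the aggregating algorithm [10].

### B. The Algorithm

The algorithm $\mathcal A_K$ has an integer parameter $K\ge1$, where $4^K$ is a guess for $n$. Set

$$H=\Big\lceil\frac K{25000}\Big\rceil,\quad B=\lceil M\rceil H^2,\quad\alpha=\frac{H^2}{4^K},\quad N=\lceil K^{3/2}\log M\rceil,\quad h=\frac{\log M}N,$$

$$\beta=\log(2^K/K)+14,\qquad G=\log(1/\alpha)+\beta+129.$$

Let $D$ be the least nonnegative integer with $2^D\ge h2^K$. These choices give

$$\alpha\le\tfrac14,\quad B\le\tfrac32MH^2,\quad\tfrac13K^{-3/2}\le h\le K^{-3/2},\quad H,D\le K,\quad2^D\le3h2^K.\tag{7}$$

Time is divided into blocks of $B$ samples, and the last block may be shorter. There are two kinds of experts.

*Bridges.* For $1\le j\le H$, bridge $j$ is the tracker on $[\max(1,M(1-j/H)),M]$ with step $j/H^2$. Its learning rate is $\eta_0$. By Lemma 1, if $I$ is an interval within one block and $\phi(u)\le j/H$, then

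$$\eta_0\sum_{t\in I}\big(f_t(w_t^2)-f_t(u)\big)\le15\eta_0Mj\le30j.\tag{8}$$

*Cells.* For $0\le i<N$, root $i$ is the interval $[Me^{-(i+1)h},Me^{-ih}]$. Repeated halving at the arithmetic midpoint gives a tree of cells with depths $0,\dots,D$. A stored cell carries two constant experts, located at its endpoints, with weights $p^-$ and $p^+$. All experts in tree $i$ have rate $\eta_0k_i$, and the tree has prior weight $\pi_i$, where

$$k_i=1+\tfrac1{12}\log(1+ih),\qquad\pi_i=\frac{(1+ih)^{-1-K/24}}Z,\qquad\sum_i\pi_i=1.$$

Note that $k_i\le k(u)$ for every $u$ in root $i$.

Initially, bridge $j$ has weight $2^{-j}$ and no cell is stored. At time $t$, we use bisection to find $\theta_t\in[1,M]$ with $e^{-1/T}\theta^\circ\le\theta_t\le\theta^\circ$, where $\theta^\circ$ is the root in Lemma 3. After observing $y_t$, we multiply each weight by $\exp(\eta_er_t(u_e))$, where

$$r_t(u)=f_t(\theta_t)-f_t(u)-1/T\le f_t(\theta^\circ)-f_t(u).$$

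At the end of block $\ell$, we perform the following steps. A cell that is not stored has zero weights, and it becomes stored when it receives weight.

1. Multiply all weights by $1-\alpha$.
2. For $d=D-1,\dots,0$ in this order, if $4^{d+1}$ divides $\ell$, split every stored cell of depth $d$. To split a cell, let $p^0=\sqrt{p^-p^+}$. Add $(p^-,p^0)/2$ to the weights of its left child, add $(p^0,p^+)/2$ to those of its right child, and remove the cell.
3. Let $P$ be the total weight of the bridges. For each $i$, add $P\pi_i/2$ to both weights of root $i$. Then set the weight of bridge $j$ to $\alpha2^{-j}$.
4. For each $i$, delete every cell of tree $i$ with $p^-+p^+<e^{-k_iG}$.

By Lemma 3 and the inequality $2p^0\le p^-+p^+$, *the total weight never exceeds one*.

Steps 1 and 3 are a form of Fixed Share [12], which we analyze interval by interval as in [14]. Discarding hypotheses of small weight is common in changepoint filtering [16].

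### C. Regret Analysis

We first bound the cost of identifying a level.

**Lemma 4.** *Let $\Gamma_i=\log(2^{D+1}/\pi_i)$. For every $u$ in root $i$,*

$$\Gamma_i/k_i\le\beta+1-K\phi(u)/190.$$

*Proof.* Comparison with an integral gives $Z\le1+24/(Kh)$. By (7), $2^{D+1}Z\le150\cdot2^K/K\le e^\beta$. Therefore $\Gamma_i\le\beta+(12+K/2)(k_i-1)$.

Since $(\log2-0.6)K-\log K+2>0$ for all $K\ge1$, we have $12+K/2\le\beta-K/10$. Hence

$$\Gamma_i/k_i\le\beta-\tfrac K{10}(1-1/k_i).$$

Let $x=\min(ih,1)$. Then $k_i-1\ge x/18$, so $1-1/k_i\ge x/19$. The claim follows from $\phi(u)\le x+h$ and $Kh\le1$. ∎

Fix a comparator. Call a block *marked* if it contains the first sample of a segment. We divide the blocks into consecutive *runs*, starting at block 1.

The *level* $u$ of a run is the comparator's value at the last sample of the run's first block. In Step 3 of that block, we begin to follow a root that contains $u$. Whenever the followed cell is split, we pass to a child that contains $u$. The run ends at the first block boundary where the followed cell is deleted in Step 4, the next block is marked, or the horizon is reached. The comparator therefore equals $u$ on all blocks of the run after the first.

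**Lemma 5.** *Consider a run of $L$ blocks with level $u$, whose first block contains $m$ segment starts. Suppose the range of bridge $j$ contains all comparator values in that block. Let $\chi=1$ if the run ends with a deletion, and $\chi=0$ otherwise. Then*

$$\eta_0\sum_{t\in\text{run}}r_t(u_t)\le(1-\chi)G-122+(30m+31)j-\frac{K\phi(u)}{190}+4\alpha L.$$

*For the first run, $\log(1/\alpha)$ may be subtracted from the right side.*

*Proof.* Let $e^{-A}$ be the weight of bridge $j$ at the start of the run. Then $A\le j+\log(1/\alpha)$, and $A\le j$ for the first run. Let $X=\eta_0\sum r_t(w_t^2)$, where the sum is over the first block and $w_t^2$ is the output of this bridge. Weights never exceed one, so $X\le A$.

Let the followed cell be $[a,b]$, in tree $i$, and write $u=\lambda a+(1-\lambda)b$. Define

$$\psi=\lambda\log p^-+(1-\lambda)\log p^+.$$

This quantity changes as follows.

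- Step 1 lowers $\psi$ by at most $2\alpha$.
- A split lowers $\psi$ by at most $\log2$, because $\log p^0$ is the average of $\log p^-$ and $\log p^+$.
- Incoming weight can only raise $\psi$.
- A sample at depth $d$ adds at least $\eta_0k_i(r_t(u)-\varepsilon_t)$ to $\psi$, where $\varepsilon_t=h^24^{-d}/2$.

The last item holds because $f_t''(\theta)=\theta^{-2}$ and $b-a\le2^{1-d}ha$, so that

$$\lambda f_t(a)+(1-\lambda)f_t(b)-f_t(u)\le\frac{(b-a)^2}{8a^2}\le\varepsilon_t.$$

Let $Y=\eta_0\sum(r_t(u)-\varepsilon_t)$, summed over the remaining blocks of the run. Just before the run's last Step 4,

$$X-A-\Gamma_i-2\alpha L+k_iY\le\psi\le\log(p^-+p^+)\le-\chi k_iG.$$

Since $A-X\ge0$ and $k_i\ge1$, it follows that

$$X+Y\le A+\Gamma_i/k_i+2\alpha L-\chi G.\tag{9}$$

The run spends at most $4^{d+1}$ blocks at each depth $d<D$. By (7),

$$\eta_0\sum\varepsilon_t\le\eta_0\big(2Dh^2B+LB4^{-K}/2\big)\le6+2\alpha L.$$

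The comparator has at most $m+1$ pieces in the first block. By (8), the sum in the lemma is at most $X+Y+30j(m+1)+6+2\alpha L$. Now apply (9), Lemma 4 and the definition of $G$. ∎

**Theorem 1.** *For every signal and every comparator, $\mathcal A_K$ satisfies*

$$R_T\le\frac{M-1}2\Big[(3S-2)\log\frac{2^K}K+164S+\frac{4T}{M4^K}\Big].$$

*Proof.* We choose a bridge for each run and sum Lemma 5.

Suppose $m\le1$. The first block then contains only the level $u$ and the level $u^-$ of the previous run. For the first run, set $u^-=M$. Choose $j=\max(1,\lceil H\phi(u)\rceil,\lceil H\phi(u^-)\rceil)$. Since $H\le1+K/25000$,

$$(30m+31)j\le61j\le122+\frac K{380}\big(\phi(u)+\phi(u^-)\big).$$

The level of each run occurs in at most two such terms. These are cancelled by that run's term $-K\phi(u)/190$.

Suppose $m\ge2$, and choose $j=H$. Since $G\ge129+K/10$, we get $(30m+31)j\le91(m-1)H\le(m-1)G$.

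Every run starts at a marked block or follows a deletion. So $\sum(1-\chi)$ is at most the number of marked blocks. That number plus $\sum(m-1)_+$ is at most $S$. Moreover, $4\alpha\sum L\le4T/(M4^K)+1$. Accounting for the term $1/T$ in $r_t$, we obtain

$$2\eta_0R_T\le SG-\log(1/\alpha)+\frac{4T}{M4^K}+2.$$

The result follows from $\log(1/\alpha)\le2\log(2^K/K)+21$. ∎

### D. Computational Complexity

**Lemma 6.** *On every signal, $\mathcal A_K$ stores $O(K^{3/2}\log M+K^2)$ cells at any time.*

*Proof.* Fix $1\le d\le D$ and group the blocks into consecutive periods of $4^d$ blocks. Cells of depth $d$ receive weight from their parents only at the ends of periods. We claim that $O(K)$ of them are stored during the last block of any period.

Consider such a cell, in tree $i$. It was stored throughout the period, so its total weight at the start of each block lay in $[e^{-k_iG},1]$. Let $I$ be the period without its last block, and put $R(u)=\sum_{t\in I}r_t(u)$.

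Over $I$, the weight at an endpoint $u$ is multiplied by $(1-\alpha)^{4^d-1}e^{\eta_0k_iR(u)}$. The first factor lies in $[e^{-18},1]$, because $\alpha4^D\le9$ by (7). The cell's total weight is multiplied by a convex combination of the two endpoint factors. By continuity, the cell contains a point $u$ with

$$|R(u)|\le M(G+18).\tag{10}$$

The function $R(u)$ equals $|I|\log u$ plus an affine function. Hence the solutions of (10) in $[1,M]$ are the union of at most two intervals on which $R$ is monotone. Let $[a,ae^\zeta]$ be one of them. Comparing $R$ with its tangent at the endpoint where it is larger gives

$$|I|(\zeta-1+e^{-\zeta})\le2M(G+18).$$

Since $|I|=\Omega(4^dMK^2)$ and $G=O(K)$, we get $\zeta=O(2^{-d}K^{-1/2})$. On the logarithmic scale, every cell of depth $d$ has length at least $2^{-d}h/2$. So the two intervals meet $O(K)$ cells, which proves the claim.

At any time, a stored cell of depth $d$ either was stored in the last block of the previous period or is a child of a cell stored in that block. That block also ends a period for depth $d-1$. Thus there are at most $N$ roots, $2N+O(K)$ cells of depth one, and $O(K)$ cells at each further depth. ∎

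### E. Unknown Number of Contractions

For each $s=2^\nu\le T$ with integer $\nu\ge0$, we run one algorithm:

- If $T>sM$, run $\mathcal A_K$ with $K=\lceil\log_4(T/(sM))\rceil$.
- Otherwise, run the tracker on $[1,T/s]$ with step $1$.

All outputs lie in $[1,M']$, where $M'=\min(M,T+1)$. We mix them as in (6), with $M'$ in place of $M$ and initial weights $1/((\nu+1)(\nu+2))$.

**Theorem 2.** *This algorithm uses $O(\log^{4.5}(2T))$ operations per sample. For every signal and simultaneously for all $S$,*

$$R_T\le\tfrac14(M-1)(3S-2)(\log n-2\log\log n)+87SM\quad\text{if }n\ge e,$$

$$R_T\le\tfrac T2\log\tfrac1n+O\big(T\log(2+|\log n|)\big)\quad\text{if }n<e.$$

*Proof.* There are $O(\log(2T))$ algorithms in the mixture, and copies of $\mathcal A_K$ occur only when $M<T$. By Lemma 6, each copy has $O(\log^{2.5}T)$ experts. It needs $O(\log T)$ bisection steps per sample. This gives the running time.

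For the regret, take $s\le S<2s$.

Let $n\ge e$. The corresponding copy has $T/(M4^K)\le S$, $2^K\le\sqrt{8n}$ and $K\ge\log_4n$. Therefore

$$\log(2^K/K)\le\tfrac12\log n-\log\log n+1.4.$$

Also $\log((\nu+1)(\nu+2))\le S$. Theorem 1 and (6) give the first bound.

Let $n<e$. Since $S=T/(Mn)$, we have $\nu+2\le(1+2T/M)(2+2|\log n|)$. As $M'-1\le\min(M,T)$, the mixing cost (6) is at most $4T+2T\log(2+2|\log n|)$.

If $T>sM$, then $n>1/2$ and $K\le2$, so Theorem 1 gives regret $O(SM)=O(T)$. Otherwise, replace $u_t$ by $\min(u_t,T/s)$. This raises $\sum f_t(u_t)$ by at most $T\log(sM/T)\le T\log(1/n)$. By Lemma 1, the tracker's total exceeds the new sum by at most $3ST/s+8T\le14T$. ∎

## V. ESTIMATING CONTRACTION LEVELS WITH BOUNDED PEAKS

Let $1\le\kappa\le M$. Call a comparator *$\kappa$-admissible* for a signal if $y_tu_t\le\kappa$ for all $t$. For example, suppose the peak-to-average power ratio of each segment is at most $\kappa$. Then the best levels for these segments form a $\kappa$-admissible comparator. Every comparator is $M$-admissible.

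Our algorithm clips large samples, in the spirit of gradient clipping [17], which permits a much higher learning rate. To pay for the clipped parts, it caps its output after each spike. Define

$$g(\kappa)=\kappa\log(eM/\kappa),\qquad\eta=\frac1{84g(\kappa)},$$

$$\rho(\theta,u,\xi)=\xi\Big(1-\frac u\theta\Big)+\log\frac u\theta+\frac12\Big(\log\frac\theta u-1\Big)_+.$$

For $\xi=y_t\theta$, the first two terms of $\rho$ equal $f_t(\theta)-f_t(u)$. The third term will pay for repeated spikes.

**Lemma 7.** *Let $\theta,u\in[1,M]$ and $b=\min(\theta,21\kappa)$. Then*

$$(1-1/b)e^{\eta\rho(\theta,u,0)}+(1/b)e^{\eta\rho(\theta,u,b)}\le1.$$

*Proof.* Put $W=1-u/\theta$. The logarithm of the left side is at most

$$\eta\rho(\theta,u,0)+(e^{\eta bW}-1)/b.\tag{11}$$

Suppose $u\le\theta$, and put $z=\log(\theta/u)$. We have $\eta b\le1/4$ and $z-W\ge W^2/2$. So the second term of (11) is at most $\eta(W+W^2/4)\le\eta(z+W)/2$. Since $(z-1)_+\le z-W$, the first term is at most $-\eta(z+W)/2$.

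Suppose $u>\theta$, and put $z=\log(u/\theta)\le\log(M/b)$. The first term of (11) is $\eta z$. Because $b(2+\log(M/b))\le42g(\kappa)$,

$$\eta b+\frac1{e^z-1}\le\frac1{2+z}+\frac1{z+z^2/2}=\frac1z.$$

By $1-e^{-x}\ge x/(1+x)$, the second term is at most $-\eta/(\eta b+1/(e^z-1))\le-\eta z$. ∎

The algorithm $\mathcal B_\kappa$ uses the grid $\{e^{j/T}:0\le j\le T\log M\}$, whose size we denote by $Q$. Each grid point $u$ starts with weight $p_u=1/Q$. There is also a counter $m_i$, initially zero, for each integer $0\le i\le\log M$. At time $t$, let

$$c=\min_ie^i(21\kappa+m_i/2),\qquad P=\sum_up_u,\qquad F(\theta,c')=\sum_up_ue^{\eta\rho(\theta,\min(u,c'),0)}.$$

The round has four steps.

1. Solve $F(\theta,M)=P$ for $\theta\in[1,M]$. If $\theta\le c$, output $\theta_t=\theta$ and set $c'=M$.
2. Otherwise the round is *capped*. Output $\theta_t=c$, and choose $c'\in[c,M]$ with $F(c,c')=P$. Add one to a single counter that attains the minimum defining $c$.
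3. Observe $y_t$. With $\rho_t(u)=\rho(\theta_t,\min(u,c'),\min(y_t\theta_t,21\kappa))$, set
$$p_u\leftarrow\frac T{T+1}p_ue^{\eta\rho_t(u)}+\frac1{(T+1)Q}.$$
4. If $y_t\theta_t>21\kappa$, find the $i$ with $e^{-i-1}<y_t\le e^{-i}$ and reset $m_i$ to zero. We call this a *spike of class $i$*.

Step 1 has a solution because $F(\cdot,M)$ is continuous and decreasing, with $F(1,M)\ge P\ge F(M,M)$. Step 2 has a solution because $F(c,c)\le P\le F(c,M)$.

**Theorem 3.** *Against every $\kappa$-admissible comparator, $\mathcal B_\kappa$ satisfies*

$$R_T\le S\big[3M+42g(\kappa)\log(e(T+1)Q)\big]+\tfrac12.$$

*If $M\le T$, one algorithm achieves $R_T=O(S(M+g(\kappa)\log T))$ simultaneously for all $S$ and $\kappa$.*

*Proof.* Round the comparator down to the grid. This preserves admissibility and raises $\sum f_t(u_t)$ by at most one. Fix a segment $I$ with level $u$.

The argument of Lemma 3, with Lemma 7 in place of Lemma 2, shows that the total weight stays at most one. Every weight is at least $1/((T+1)Q)$, and $(T/(T+1))^T\ge1/e$. Hence

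$$\sum_{t\in I}\rho_t(u)\le84g(\kappa)\log(e(T+1)Q).\tag{12}$$

By the definition of $\rho_t$,

$$f_t(\theta_t)-f_t(u)\le\rho_t(u)-\frac12\Big(\log\frac{\theta_t}u-1\Big)_++(y_t\theta_t-21\kappa)_++\Big(\log\frac u{c'}\Big)_+.\tag{13}$$

If a spike of class $i$ occurs in $I$, admissibility gives $e^{-i-1}<\kappa/u$. Since $21>e^3$, this implies

$$21\kappa e^i>e^2u.\tag{14}$$

*The third term of (13).* The first spike of class $i$ in $I$ contributes at most $Me^{-i}$. These first spikes contribute at most $2M$ in total.

A later spike of class $i$ contributes at most $m_i/2$, because $\theta_t\le e^i(21\kappa+m_i/2)$ and $y_t\le e^{-i}$. All $m_i$ increments since the last reset occurred within $I$. By (14), each occurred in a round with output above $e^2u$, where the second term of (13) is at most $-1/2$. A round increments at most one counter, and each increment is charged to at most one spike. So the second terms pay for all later spikes.

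*The fourth term of (13).* This term is positive only in capped rounds with $c<u$, and it is then at most $\log(M/c)$. Let $m_i$ be the counter incremented in such a round. By (14), this counter is never reset during $I$, so it takes each value in at most one such round. The fourth terms therefore sum to at most

$$\sum_{i\ge0}\sum_{m\ge1}\Big(\log\frac{2Me^{-i}}m\Big)_+\le\sum_{i\ge0}2Me^{-i}\le4M.$$

Adding these estimates to (12) and summing over the segments proves the first claim.

For the second claim, note that $g$ is increasing on $[1,M]$ and that $\log(e(T+1)Q)=O(\log T)$. For $j=0,1,\dots$, let $\kappa_j$ be the largest $\kappa\in[1,M]$ with $g(\kappa)\log T\le2^jM$. Skip $j$ if there is no such value, and stop when $\kappa_j=M$. Mix the algorithms $\mathcal B_{\kappa_j}$ with initial weights $2^{-j-1}$.

Given $\kappa$, take the least $j$ with $g(\kappa)\log T\le2^jM$. Then $\kappa\le\kappa_j$, so the first claim and (6) give $R_T=O(S2^jM)$. Finally, $2^jM\le M+2g(\kappa)\log T$. ∎

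Each $\mathcal B_\kappa$ keeps $O(T\log M)$ weights and solves at most two scalar monotone equations per sample. We do not claim polylogarithmic time for it.

As an application, let $x_t$ be a zero-mean Gaussian sample of variance $1/u_t$, clipped to $[-1,1]$. By a union bound, with probability at least $1-1/T$, the true levels are admissible for $\kappa=\min(M,2\log(2T^2))$. For $M\le T$, the regret against them is then

$$O\big(S(M+\log M\log^2T)\big).$$

## VI. COMPARISONS

### A. Lower Bounds for Arbitrary Signals

We use Bernoulli signals as in [9], with random levels and change times as in [7].

**Theorem 4.** *The following bounds hold, even for algorithms that may output any $\theta_t>0$.*

*(a) $V=\Omega(\min(T,SM))$.*

*(b) If $n\ge e$, then $V\ge\frac14(M-1)(3S-2)(\log n-2\log\log n)-9SM$.*

*(c) If $\Lambda=\log(1/n)\ge3$, then $V\ge\frac T2(\Lambda-\log\Lambda-3)$.*

*Together with Theorem 2, these bounds prove (1)–(3).*

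*Proof.* Let $p=(p_1,\dots,p_T)$ be a random sequence in $[1/M,1]$ with at most $S$ segments. Given $p$, draw the $y_t$ independently from Bernoulli$(p_t)$. Put $\hat p_t=\mathbb E[p_t\mid y_1,\dots,y_{t-1}]$. Since $\hat p_t\theta-\log\theta\ge1+\log\hat p_t$ for all $\theta>0$,

$$\mathbb E\sum_t\big(f_t(\theta_t)-f_t(1/p_t)\big)\ge\sum_t\mathbb E[\log\hat p_t-\log p_t].\tag{15}$$

By Jensen's inequality, each term on the right is nonnegative, even conditionally on the past.

(a) Use $S$ fixed segments of length at least $\lfloor T/S\rfloor$. On each, choose $p_t=1/M$ or $p_t=3/(2M)$ by an independent fair coin.

Consider one of the first $\min(\lfloor T/S\rfloor,\lceil M/3\rceil)$ samples of a segment. Under either value, the earlier samples of that segment are all zero with probability at least $1/2$. On this event, both posterior probabilities are at least $1/3$. The conditional term in (15) is then at least a positive absolute constant. Summing over these samples proves (a).

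(b) For $e\le n<e^6$, the stated bound is negative, so assume $n\ge e^6$. Put $\delta=1/\log n\le1/6$ and $m=\lfloor T/(2S)\rfloor\ge nM/4$. Draw the following independently:

- for odd $s\le S$, $U_s$ uniform on $[1/M,(1+\delta)/M]$;
- for even $s\le S$, $U_s$ uniform on $[(1+2\delta)/M,(1+3\delta)/M]$;
- for $s<S$, $\tau_s$ uniform on $\{1,\dots,m\}$.

Form $2S-1$ consecutive windows of length $m$. In window $2s-1$, set $p_t=U_s$. In window $2s$, use $U_s$ for the first $\tau_s$ samples and $U_{s+1}$ for the rest. After the last window, use $U_S$.

Let $\mathcal H$ be the binary entropy, and let $\gamma=M/(1+3\delta)-1\ge(M-1)(1-6\delta)$. The function $\log q-\gamma\mathcal H(q)$ has second derivative $-q^{-2}+\gamma/(q(1-q))$. It is therefore concave on $(0,(1+3\delta)/M]$. By (15) and Jensen's inequality,

$$2V\ge\gamma\sum_t\mathbb E[\mathcal H(\hat p_t)-\mathcal H(p_t)]=\gamma\,\mathcal I,\tag{16}$$

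where $\mathcal I$ is the mutual information between $p$ and $y=(y_1,\dots,y_T)$.

We bound $\mathcal I$ as in [18]. Let $P_p$ be the law of $y$ given $p$, and let $p'$ be an independent copy of $p$. Apply the variational formula for relative entropy to the posterior of $p$, with test function $\frac12\log P_p(y)$, and then use Jensen's inequality. This gives

$$\mathcal I\ge-\mathbb E\log\mathbb E_{p'}\sqrt{P_{p'}(y)/P_p(y)}\ge-\log\mathbb E\sum_y\sqrt{P_p(y)P_{p'}(y)}.$$

Because $p_t,p_t'\le3/(2M)$, the last sum is at most

$$\prod_t\Big(1-\tfrac12\big(\sqrt{p_t}-\sqrt{p_t'}\big)^2\Big)\le\exp\Big(-\frac M{12}\sum_t(p_t-p_t')^2\Big)\le\prod_{s\le S}e^{-Mm(U_s-U_s')^2/12}\prod_{s<S}e^{-\delta^2|\tau_s-\tau_s'|/(12M)}.$$

The factors on the right are independent. A Gaussian integral bounds the mean of each factor in the first product by $\frac M\delta\sqrt{12\pi/(Mm)}\le13/\sqrt{n\delta^2}$. A geometric series bounds the mean of each factor in the second by $(1+24M/\delta^2)/m\le100/(n\delta^2)$. Hence

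$$\mathcal I\ge\tfrac12(3S-2)\log(n\delta^2)-8S.$$

The right side is at most $3S/(2\delta)$, so multiplying it by $1-6\delta$ loses at most $9S$. Substitution in (16) proves (b).

(c) Take the constant sequence $p_t=q=S/(T\Lambda)$. Then $q\le1/\Lambda$ and $qM=e^\Lambda/\Lambda\ge1$. By (15), the expected regret against the constant level $1/q$ is nonnegative.

Let $J$ be the number of ones in $y$. By Markov's inequality, $J<S/2$ with probability at least $1-2/\Lambda$. On this event, use the comparator that equals $1$ on the ones and $M$ on the zeros. It has at most $2J+1\le S$ segments, and its total $\sum f_t$ is below that of $1/q$ by at least $(T-J)\log(qM)$. Otherwise, use $1/q$. Thus

$$2V\ge T(1-2/\Lambda-q)(\Lambda-\log\Lambda)\ge T(\Lambda-\log\Lambda-3).\qquad∎$$

### B. Lower Bound for Bounded Peaks

Let $V_\kappa$ be the minimax regret against $\kappa$-admissible comparators.

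**Theorem 5.** *If $S\ge3$, $2\le\kappa\le M$ and $SM\le\sqrt T$, then*

$$V_\kappa=\Theta\big(S(M+\kappa\log(eM/\kappa)\log T)\big).$$

*Proof.* Theorem 3 gives the upper bound. The lower bound follows from three estimates.

First, $V_\kappa=\Omega(SM)$. Play zeros until the algorithm outputs $\theta_t\ge3M/4$ or $\lceil M\rceil$ zeros have been played. In that round, play a one. Repeat this $\lfloor S/2\rfloor$ times, and then play ones until time $T$.

The comparator that equals $M$ on zeros and $1$ on ones is admissible, has at most $S$ segments, and minimizes every $f_t$. Each repetition adds to $2R_T$ at least

$$\min\big(M\log\tfrac43,\ \tfrac{3M}4-1-\log\tfrac{3M}4\big)=\Omega(M).$$

Second, $V_\kappa=\Omega(S\kappa\log T)$. Every comparator with values in $[1,\kappa]$ is admissible, and $T/(S\kappa)\ge\sqrt T$. So Theorem 4(a) and (b), with $\kappa$ in place of $M$, give this estimate.

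Third, suppose $M\ge e^2\kappa$. Put $L=\lceil\kappa\log T/8\rceil$, $\varepsilon=T^{-1/4}/2$ and $C=\lfloor(S-1)/2\rfloor$. Form $J=\lfloor T/L\rfloor$ slots of length $L$. A slot is *open* if fewer than $C$ earlier slots were silent, and each open slot is made *silent* with probability $\varepsilon$. In silent slots, set $y_t=0$ and $u_t=M$. At all other times, draw $y_t$ from Bernoulli$(1/\kappa)$ and set $u_t=\kappa$. This comparator is admissible and has at most $S$ segments.

Condition on everything before an open slot. Let $q_t$ be the posterior probability, just before time $t$, that the slot is silent. Then $\mathbb Eq_t=\varepsilon$. Also $q_t\le1/2$, because $(1-1/\kappa)^{L-1}\ge T^{-1/4}=2\varepsilon$. Therefore

$$\mathbb Ef_t(\theta_t)\ge1+\mathbb E\log\frac{1-q_t}\kappa\ge1-\log\kappa-2\varepsilon,$$

$$\mathbb Ef_t(u_t)=(1-\varepsilon)(1-\log\kappa)-\varepsilon\log M.$$

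The difference is at least $\varepsilon(\log(M/\kappa)-1)$. Outside the open slots, the expected difference is nonnegative. So $2V_\kappa$ is at least $L(\log(M/\kappa)-1)$ times the expected number of silent slots.

That number has the law of $\min(C,X)$, where $X$ is binomial with parameters $J$ and $\varepsilon$. We have $J\varepsilon\ge ST^{1/4}/(4\log T)\ge S/16$. Hence

$$\mathbb E\min(C,X)\ge C(1-\mathbb Ee^{-X/C})\ge C(1-e^{-J\varepsilon/(2C)})=\Omega(S).$$

This gives $V_\kappa=\Omega(S\kappa\log(M/\kappa)\log T)$. ∎

### C. Oracles with Timing or Power Levels

We now revisit the two oracles of [1]. Let $n\ge e$ and write $\Delta=\frac14(M-1)(\log n-2\log\log n)$. Our algorithm has regret at most $(3S-2)\Delta+O(SM)$.

An oracle that knows the boundaries of $S$ equal segments plays $S$ separate games of one segment each. By (2), its minimax regret is $S\Delta+O(SM)$. As $n\to\infty$, not knowing the timing therefore costs the factor $3-2/S$.

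For an oracle that knows the power levels, fix the $U_s$ in the proof of Theorem 4(b). Only the factors for the change times remain, and they give the lower bound $2(S-1)\Delta-O(SM)$. For $S\ge2$ and $n\to\infty$, not knowing the levels costs at most the factor $(3S-2)/(2S-2)$.

In [1], both gaps were logarithmic in $T$.

## VII. CONCLUSION

We determined the minimax regret of contraction level tracking for every horizon, every number of segments and every dynamic range $M\ge2$. Its behavior changes when the average segment length crosses $M$. Above this point, one algorithm with polylogarithmic time per sample comes within $O(M)$ per segment of the optimum. For signals with bounded peaks, the factor $M$ in front of $\log T$ is replaced by $\kappa\log(eM/\kappa)$, and this is also optimal. It remains open whether the latter bound can be attained in polylogarithmic time.
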